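# Universality of Worst-case Functions in Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

Abstract— **We show that the objectives on which the distributed greedy strategy performs worst can contain any prescribed structure. For every nonzero, normalized, monotone submodular function $h$ with rational values, there is an information graph with three rounds of decisions on which every worst-case objective restricts to a multiple of $h$. With two rounds, a coverage function is always worst. The phenomenon survives approximation. We construct one sequence of graphs, indexed by the number $n$ of agents, with the following property. If a class of objectives stays away from some fixed function under grouping, conditioning and scaling, then for large $n$ its guarantee is $n^{\varepsilon}$ times better than the general one. Entropies and information gains of conditionally independent sensors form such a class. The exponent $\varepsilon>0$ depends on the class, and we prove that it must.**

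## I. Introduction

Submodular functions describe the value of a team's joint decision in coverage, sensing and planning problems [1]. If the objective is monotone and the agents choose in turn, each maximizing its marginal value given all earlier choices, the team obtains half of the optimum [2]. Gharesifard and Smith [3] asked what remains of this guarantee when each agent sees only some earlier choices, as specified by an information graph. They bounded the performance using cliques and colorings, and Grimsman et al. [4] improved the guarantee using fractional clique covers.

The bad examples in [3], [4] are simple: they are built from coverage functions and truncated additive functions. Downie, Gharesifard and Smith [5] looked for the true worst cases. They proved that a linear program finds one for each graph, and that two actions per agent suffice. Their aim was to understand the structure of these functions, and their starting point was that greedy strategies do better in practice than the theory promises. This leaves two questions. Is there a special family of submodular functions that always contains a worst case? If not, is there one that always comes close?

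We answer both questions in the negative. The closest earlier work is in index coding. The quantity that controls the greedy ratio has the same form as the polymatroid bound on the sum rate of an index code [6]. El Rouayheb et al. [7] encoded matroids as index coding problems. Blasiak, Kleinberg and Lubetzky [8] used such an encoding, together with lexicographic products, to separate linear from nonlinear codes by a polynomial factor, and we borrow their product argument. Sun and Jafar [9] gave an instance on which the polymatroid bound is not attained by codes. The encodings in [7], [8] let several receivers request one message and have no acyclicity requirement, so they do not produce information graphs. Our first theorem is modeled on the universality theorem of De Loera and Onn for transportation polytopes [10].

*Statement of Contributions:* We prove that every rational polytope of normalized monotone submodular functions of total value one is the set of restrictions of the worst cases of some three-round graph (Theorem V.1). Our main result is a dichotomy (Theorem V.3). A class of objectives closed under grouping, conditioning and scaling either is dense and has the general ratio on every graph, or has a polynomially better ratio on one fixed sequence of graphs. We then show that three rounds are necessary and that the exponent cannot be made independent of the class. We also give explicit gaps for sensing objectives and, on random graphs, for coverage objectives. Finally, we show that the loss from adding edges found in [5], a factor of $4/3$, is the largest possible.

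## II. Preliminaries

All base sets are finite, and we omit braces around singletons. A function $f:2^X\to\mathbb R$ is a *polymatroid* if $f(\emptyset)=0$, $f$ is monotone, and

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\quad\text{for all }A,B\subseteq X.$$

It is a *unit* polymatroid if $f(X)=1$. The unit polymatroids on $X$ form a polytope with rational vertices, and so do the polymatroids with $f(X)\le1$. Distances between set functions are taken in the maximum norm.

Write $f(A|B)=f(A\cup B)-f(B)$, and say that $B$ *spans* $A$ if $f(A|B)=0$. Spanning is transitive, a set that spans each element of $A$ spans $A$, and sets that span each other have equal values. A *coverage function* is a nonnegative combination of functions $A\mapsto\mathbf 1[A\cap T\neq\emptyset]$.

**Definition II.1** (Minor). Let $f$ be a polymatroid on $X$. A *minor* of $f$ on a set $E$ is a function

$$h(S)=c\,f\Big(\bigcup_{e\in S}Y_e\,\Big|\,Z\Big),\qquad S\subseteq E,$$

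where $c\ge0$, and $Z$ and the $Y_e$ are arbitrary subsets of $X$.

This is broader than the usual notion, since it allows grouping, repetition and scaling. A minor is a polymatroid, and a minor of a minor is a minor.

**Definition II.2** (Proper class). A nonempty class $\mathcal C$ of polymatroids is *proper* if there are a unit polymatroid $h$ and $\delta>0$ such that no member of $\mathcal C$ has a minor at distance less than $\delta$ from $h$.

A proper class need not be convex. We use two standard facts.

1) If $F(S,A)$ is submodular in the pair $(S,A)$, then $A\mapsto\min_S F(S,A)$ is submodular. This follows by taking the union and intersection of two minimizers.

2) (Helgason [11]) Let $h$ be a unit polymatroid on $E$, and let $r$ be a positive integer such that $rh$ is integer-valued. Take disjoint $r$-element sets $U_e$, and put $U_S=\bigcup_{e\in S}U_e$. Then $\rho(A)=\min_S\{rh(S)+|A\setminus U_S|\}$ is the rank function of a matroid on $U_E$, and $\rho(U_S)=rh(S)$.

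## III. Linear Programming Representation

We first represent a prescribed set of functions as the optimal solutions of a linear program. A *form* on a set $W$ is an expression

$$\ell(h)=\sum_{a=1}^{p}h(P_a)-\sum_{b=1}^{t}h(Q_b),\tag{1}$$

where the $P_a$ and $Q_b$ are nonempty subsets of $W$. Sets may repeat, and we never cancel terms. We require that $t\ge1$ and that the $P_a$ cover $W$. Adding $h(W)-h(W)$ always arranges this.

**Lemma III.1.** *Let $\Pi$ be the convex hull of rational unit polymatroids $h_1,\dots,h_s$ on $E$. There are a set $W\supseteq E$, an element $w_0\in W$ and a form $\ell$ on $W$ with the following properties:*

*(i) $|P_a|\le2$ for all $a$, and every singleton occurs both among the $P_a$ and among the $Q_b$;*

*(ii) the maximum of $\ell$ over polymatroids with $h(W)\le1$ is $1$, and every maximizer has $h(w_0)=h(W)=1$;*

*(iii) the restrictions of the maximizers to $E$ are exactly the points of $\Pi$.*

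The proof adapts the argument that connected matroids span extreme rays of the polymatroid cone [12].

*Proof.* Choose $r$ so that every $rh_j$ is integer-valued. For each $j$, take Helgason's matroid for $h_j$, on sets $U_{j,e}$, and add an element $\zeta_j$ freely. This means that the rank stays $r$, and $I\cup\zeta_j$ is independent whenever $I$ is independent and $|I|<r$. Denote the base set by $U_j$ and the rank function by $\rho_j$. Let $\rho$ be the rank function of the direct sum, on $U=\bigsqcup_jU_j$.

Let $W$ have one element $[A]$ for each $A\subseteq U$. Put $w_0=[U]$, and identify $e\in E$ with $[\bigcup_jU_{j,e}]$. The functions

$$p_j(\{[A_1],\dots,[A_k]\})=\tfrac1r\,\rho_j\big(U_j\cap(A_1\cup\dots\cup A_k)\big)$$

are unit polymatroids on $W$, and $p_j$ restricts to $h_j$ on $E$.

The following expressions are nonnegative on every polymatroid $h$:

$$h\big([A\cup B]\,\big|\,\{[A],[B]\}\big)\quad\text{for all }A,B;\tag{2}$$

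$$h\big([A]\,\big|\,[B]\big)\quad\text{whenever }\rho(A\cup B)=\rho(B);\tag{3}$$

$$h([A])+h([B])-h(\{[A],[B]\})\quad\text{whenever }A\cap B=\emptyset\text{ and }A\cup B\text{ is independent}.\tag{4}$$

Let $\ell(h)$ be $h(w_0)$ minus the sum of all of them. Property (i) holds, with the singletons supplied by (3) for $A=B$. When $h(W)\le1$ we have $\ell(h)\le1$. Equality holds at every $p_j$, and hence at their convex combinations.

It remains to show that there are no other maximizers. A maximizer $h$ has $h(w_0)=1$ and makes (2)–(4) vanish. Put $\phi(A)=h([A])$. By (2) and (3), the sets $\{[A],[B]\}$ and $\{[A\cup B]\}$ span each other. Induction gives

$$h(\{[A_1],\dots,[A_k]\})=\phi(A_1\cup\dots\cup A_k).$$

By (4), $\phi$ is therefore additive on independent sets. By (3), $\phi(A)=\phi(I)$ for every basis $I$ of $A$.

Let $u\in U_j\setminus\zeta_j$ be a nonloop. Extend it to a basis $B$ of $U_j$ that avoids $\zeta_j$. Then $(B\setminus u)\cup\zeta_j$ is also a basis, so $\phi(u)=\phi(\zeta_j)$. With $c_j=r\phi(\zeta_j)$, we obtain

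$$\phi(A)=\sum_j\frac{c_j}{r}\,\rho_j(A\cap U_j).$$

Thus $h=\sum_jc_jp_j$, where $c_j\ge0$ and $\sum_jc_j=h(w_0)=1$. ■

## IV. Distributed Submodular Maximization

### A. Problem Definition

We use the model of [3], [4], [5]. The agents $V=\{1,\dots,n\}$ have disjoint nonempty action sets $X_i$, and the objective $f$ is a polymatroid on their union. Let $OPT$ maximize $f$ subject to choosing one action per agent, and assume $f(OPT)>0$.

An *information graph* $\mathcal G$ has edges directed from smaller to larger indices. Agent $i$ observes its in-neighbors $\mathcal N(i)$. Writing $x_A=\{x_j:j\in A\}$, a greedy solution is a set $x_V$ such that

$$x_i\in\arg\max_{x\in X_i}f(x|x_{\mathcal N(i)})\quad\text{for all }i.$$

The graph *has $q$ rounds* if no directed path contains more than $q$ agents.

A *run* is an instance together with a greedy solution, and its *ratio* is $f(x_V)/f(OPT)$. Let $\gamma(\mathcal G)$ be the infimum of the ratios of all runs. A run attaining it is a *worst-case run*. Let $\gamma_{\mathcal C}(\mathcal G)$ be the infimum over runs with $f\in\mathcal C$, or $1$ if there are none.

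If $o_i$ is the action of agent $i$ in $OPT$, then

$$f(OPT)\le f(x_V)+\sum_if(o_i|x_{\mathcal N(i)})\le f(x_V)+\sum_if(x_i|x_{\mathcal N(i)}).\tag{5}$$

In particular $f(x_V)>0$. The *profile* of the run is the unit polymatroid $g(A)=f(x_A)/f(x_V)$ on $V$. It is the objective restricted to the chosen actions and rescaled.

### B. Performance Guarantees

For a polymatroid $g$ on $V$, put

$$\Phi(g)=\sum_{i\in V}g(i|\mathcal N(i)).$$

Let $\beta(\mathcal G)$ be the maximum of $\Phi(g)$ subject to $g(V)\le1$. Let $\beta_{\mathcal C}(\mathcal G)$ be the supremum when $g$ must also be a minor of a member of $\mathcal C$. The next lemma collects arguments from [4].

**Lemma IV.1.** *(i) A run with profile $g$ has ratio at least $1/(1+\Phi(g))$.*

*(ii) Every unit polymatroid $g$ on $V$ is the profile of a run with ratio at most $1/\Phi(g)$. If $g(\mathcal N(w))=1$ for some agent $w$, it is also the profile of a run with ratio $1/(1+\Phi(g))$. In both cases the objective is a minor of $g$ plus a nonnegative additive function.*

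*Proof.* Part (i) is (5). For (ii), let $X_i=\{a_i,b_i\}$, put $z_i=g(i|\mathcal N(i))$, and define

$$f(Y)=g(\{i:b_i\in Y\})+\sum_{i:\,a_i\in Y}z_i.\tag{6}$$

The $b_i$ form a greedy solution of value $1$, and the $a_i$ have value $\Phi(g)$. If $w$ exists, then $z_w=0$. Replace the first term of (6) by $g(V)$ whenever $a_w\in Y$. Both actions of $w$ still have marginal value zero, and the $a_i$ now have value $1+\Phi(g)$. ■

Consequently,

$$\beta(\mathcal G)\le\frac1{\gamma(\mathcal G)}\le1+\beta(\mathcal G),\qquad\frac1{\gamma_{\mathcal C}(\mathcal G)}\le1+\beta_{\mathcal C}(\mathcal G).\tag{7}$$

By submodularity and telescoping, the agents of a clique contribute at most $g(V)$ to $\Phi(g)$. For a nonempty independent set $I$ of the graph, the coverage function $g_I(A)=\mathbf 1[A\cap I\ne\emptyset]$ has $\Phi(g_I)=|I|$. Hence $\beta(\mathcal G)$ is at least the independence number $\alpha(\mathcal G)$.

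The clique bound gives the guarantee $\gamma\ge1/(1+\alpha^*)$ of [4], where $\alpha^*$ is the fractional independence number. That paper also states $\gamma\le1/\alpha^*$, which we do not use. Its construction needs each agent and its in-neighbors to have total weight at most one, and the clique constraints do not imply this.

### C. Graphs from Linear Forms

We associate a graph $\mathcal G_\ell$ with the form (1). For each $a$, create a clique $C_a$ of $|P_a|$ agents, labeled by the elements of $P_a$. For each $b$, create an unlabeled agent, called a *monitor*, that observes all agents with labels in $Q_b$. There are no other edges. Let $V_S$ be the set of agents with labels in $S$.

**Lemma IV.2.** *(i) Let $g$ be a polymatroid on the agents with $g(V)\le1$, and put $\hat g(S)=g(V_S)$. Then $\Phi(g)\le t+\ell(\hat g)$. Equality implies $g(C_a)=\hat g(P_a)$ for all $a$.*

*(ii) Let $h$ be a unit polymatroid on $W$. Let $g$ be the minor of $h$ in which each labeled agent stands for its label and each monitor stands for $W$. Then $g(V)=1$ and $\Phi(g)=t+\ell(h)$.*

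*Proof.* The contributions of the agents in $C_a$ telescope to $g(C_a)\le\hat g(P_a)$. Monitor $b$ contributes at most $1-\hat g(Q_b)$. In (ii) we have $\hat g=h$, and both bounds are equalities. ■

## V. Universality of Worst-case Functions

### A. Exact Worst Cases

**Theorem V.1.** *Let $\Pi$ be a nonempty polytope of unit polymatroids on $E$, with rational vertices. There is a three-round information graph whose agents include $E$, such that the profiles of its worst-case runs, restricted to $E$, form exactly the set $\Pi$. Moreover, this graph has $\beta\ge2$, and every maximizer of $\Phi$ restricts to a point of $\Pi$.*

When $\Pi=\{h\}$, every worst-case function for the graph contains a positive multiple of $h$ as a restriction, whatever the sizes of the action sets.

*Proof.* Take $\ell$ from Lemma III.1. The cliques of $\mathcal G_\ell$ have at most two agents, so the graph has three rounds. Identify each $e\in E$ with the agent of a one-agent clique labeled $e$. Lemmas III.1 and IV.2 give $\beta(\mathcal G_\ell)=t+1\ge2$.

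Let $g$ maximize $\Phi$. Then $\hat g$ maximizes $\ell$, and equality holds in Lemma IV.2(i). Hence $g(e)=g(V_e)$, so agent $e$ spans $V_e$. It follows that $g(S)=\hat g(S)$ for $S\subseteq E$, and this restriction lies in $\Pi$.

Conversely, extend any point of $\Pi$ to a maximizer $h$ of $\ell$, and take $g$ from Lemma IV.2(ii). Then $\Phi(g)=t+1$, and $g$ agrees with $h$ on $E$. A monitor $w$ for the set $\{w_0\}$ has $g(\mathcal N(w))=1$. By Lemma IV.1(ii), $g$ is the profile of a run with ratio $1/(t+2)$. By (7), this run is worst-case.

Finally, since $\gamma(\mathcal G_\ell)=1/(t+2)$, Lemma IV.1(i) shows that the profile of every worst-case run maximizes $\Phi$. ■

The same construction shows that a convex class can be recovered from its performance on information graphs.

**Corollary V.2.** *Let $\mathcal C$ and $\mathcal D$ be nonempty classes closed under minors, sums and limits. Then $\mathcal D\subseteq\mathcal C$ if and only if $\gamma_{\mathcal D}(\mathcal G)\ge\gamma_{\mathcal C}(\mathcal G)$ for every $\mathcal G$.*

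*Proof.* Inclusion clearly gives the inequality. Otherwise, take a unit polymatroid $h\in\mathcal D\setminus\mathcal C$, on a set $W$. The members of $\mathcal C$ on $W$ with total value at most one form a compact convex set $K$. So some linear functional with integer coefficients satisfies $\ell(h)>\max_K\ell$. Write it as a form in which $W$ occurs among the $Q_b$.

The class $\mathcal D$ contains all nonnegative additive functions, since they are sums of minors of $h$. Lemmas IV.1 and IV.2 now give

$$\frac1{\gamma_{\mathcal D}(\mathcal G_\ell)}\ge1+t+\ell(h)>1+t+\max_K\ell\ge\frac1{\gamma_{\mathcal C}(\mathcal G_\ell)}.\qquad■$$

### B. Main Result

Theorem V.1 leaves open the possibility that simple functions always come close to the worst case. The main result excludes this.

**Theorem V.3.** *There are information graphs $\mathcal G_n$ on $n$ agents, $n\ge1$, with the following property. For every proper class $\mathcal C$ there is $\varepsilon>0$ such that*

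$$\gamma_{\mathcal C}(\mathcal G_n)\ge n^{\varepsilon}\,\gamma(\mathcal G_n)\quad\text{for all sufficiently large }n.$$

*In contrast, if a nonempty class $\mathcal C$ is closed under minors and is not proper, then $\gamma_{\mathcal C}(\mathcal G)=\gamma(\mathcal G)$ for every $\mathcal G$.*

In particular, fix any unit polymatroid $h$ and any $\delta>0$. Objectives that come within a factor $n^{o(1)}$ of the worst case on $\mathcal G_n$ must, for large $n$, have a minor within $\delta$ of $h$.

The proof uses the *lexicographic product* $\mathcal G[\mathcal H]$ of graphs with agent sets $V$ and $V'$. Its agents are the pairs in $V\times V'$, ordered lexicographically, and

$$\mathcal N(u,v)=\big(\mathcal N(u)\times V'\big)\cup\big(\{u\}\times\mathcal N(v)\big).$$

**Lemma V.4.** *For all information graphs $\mathcal G,\mathcal H$ and every nonempty class $\mathcal C$:*

*(i) $\beta_{\mathcal C}(\mathcal G[\mathcal H])\le\beta_{\mathcal C}(\mathcal G)\,\beta_{\mathcal C}(\mathcal H)$;*

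*(ii) $\beta(\mathcal G[\mathcal H])=\beta(\mathcal G)\,\beta(\mathcal H)$.*

Part (i) follows [8]. For (ii) we have no codes to concatenate, and we combine two arbitrary polymatroids by a variant of convolution [13].

*Proof of (i):* Let $F$ be a minor on $V\times V'$ of a member of $\mathcal C$. The functions

$$\bar F(A)=F(A\times V'),\qquad F_u(B)=F\big(\{u\}\times B\,\big|\,\mathcal N(u)\times V'\big)$$

are minors as well, and $F_u(V')=\bar F(u|\mathcal N(u))$. Therefore

$$\Phi(F)=\sum_u\Phi(F_u)\le\beta_{\mathcal C}(\mathcal H)\,\Phi(\bar F)\le\beta_{\mathcal C}(\mathcal H)\,\beta_{\mathcal C}(\mathcal G)\,F(V\times V').$$

*Proof of (ii):* The upper bound is (i) for the class of all polymatroids. For the lower bound, let $g$ and $h$ attain $\beta(\mathcal G)$ and $\beta(\mathcal H)$, and put $z_u=g(u|\mathcal N(u))$. For $A\subseteq V\times V'$, write $A_u=\{v:(u,v)\in A\}$ and define

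$$F(A)=\min_{S\subseteq V}\Big\{g(S)+\sum_{u\notin S}z_u\,h(A_u)\Big\}.\tag{8}$$

Each function $(S,A)\mapsto\mathbf 1[u\notin S]\,h(A_u)$ is submodular in the pair. To check this for $(S,A)$ and $(S',A')$, use submodularity of $h$ if $u$ lies in neither $S$ nor $S'$, and monotonicity if it lies in exactly one. If it lies in both, all terms vanish. Thus $F$ is submodular. It is also normalized and monotone, and $F(V\times V')\le g(V)\le1$.

Fix $(u,v)$, let $A=\mathcal N(u,v)$, and let $S$ attain (8) for $A\cup\{(u,v)\}$. We may assume $S\subseteq\mathcal N(u)\cup u$, since all other fibers are empty. If $u\notin S$, using the same $S$ for $A$ gives

$$F((u,v)|A)\ge z_u\,h(v|\mathcal N(v)).\tag{9}$$

If $u\in S$, using $S\setminus u$ for $A$ gives

$$F((u,v)|A)\ge g(u|S\setminus u)-z_uh(\mathcal N(v))\ge z_u\big(1-h(\mathcal N(v))\big),$$

which also implies (9). Summing (9) yields $\Phi(F)\ge\beta(\mathcal G)\beta(\mathcal H)$. ■

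*Proof of Theorem V.3.* Enumerate the rational unit polymatroids on the sets $\{1,\dots,k\}$, $k\ge1$, as $h_1,h_2,\dots$. Let $\mathcal H_j$ be the graph of Theorem V.1 for $\Pi=\{h_j\}$, and let $m_j\ge2$ be its number of agents. Put

$$a_j=\Big\lfloor\frac{\ln n}{2^j\ln m_j}\Big\rfloor.$$

Let $\mathcal K$ be a lexicographic product with $a_j$ factors equal to $\mathcal H_j$ for each $j$. There are finitely many factors, and $\mathcal K$ has $\prod_jm_j^{a_j}\le n$ agents. An empty product is a single agent. Obtain $\mathcal G_n$ by appending agents that observe all their predecessors until there are $n$ agents.

Let $\mathcal C$ be proper, with $h$ and $\delta$ as in Definition II.2. Choose $h_j$ within $\delta/2$ of $h$. Consider the polymatroids on the agents of $\mathcal H_j$ that have total value at most one and whose restriction to $E$ is at distance at least $\delta/2$ from $h_j$. They form a compact set, which contains every function allowed in the definition of $\beta_{\mathcal C}(\mathcal H_j)$. By Theorem V.1, it contains no maximizer of $\Phi$. Hence

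$$\beta_{\mathcal C}(\mathcal H_j)\le\theta\,\beta(\mathcal H_j)\quad\text{for some }\theta\in[\tfrac12,1).$$

Put $B=\beta(\mathcal K)$. Lemma V.4 gives $\beta_{\mathcal C}(\mathcal K)\le\theta^{a_j}B$ and $B\ge2^{a_j}$, so $\theta^{a_j}B\ge1$. The appended agents form a clique, and thus add at most one to $\Phi$. Giving them value zero shows that $\beta(\mathcal G_n)\ge B$. By (7),

$$\frac{\gamma_{\mathcal C}(\mathcal G_n)}{\gamma(\mathcal G_n)}\ge\frac{B}{2+\theta^{a_j}B}\ge\frac{\theta^{-a_j}}3.$$

The first claim follows for every positive $\varepsilon<\ln(1/\theta)/(2^j\ln m_j)$.

For the second claim, take any run and add $\tau|Y\cap x_V|$ to its objective $f(Y)$, where $\tau>0$. Every greedy choice becomes strict, so all sufficiently close functions have the same greedy solution. The class $\mathcal C$ contains arbitrarily close functions, because it is closed under minors and is not proper. Letting $\tau\to0$ shows that $\gamma_{\mathcal C}(\mathcal G)$ is at most the ratio of the original run. Hence $\gamma_{\mathcal C}(\mathcal G)\le\gamma(\mathcal G)$, and the reverse inequality is immediate. ■

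## VI. Worst-Case Studies

We first show that the two theorems are sharp in natural senses. We then turn to particular objectives and graphs.

### A. Two Rounds

**Proposition VI.1.** *Every two-round graph has a worst-case run whose objective is a coverage function. Its ratio is $1/\alpha(\mathcal G)$ or $1/(\alpha(\mathcal G)+1)$.*

*Proof.* Let $S$ be the set of agents observed by someone, and let $J=V\setminus S$. Every edge goes from $S$ to $J$. By Kőnig's theorem, $V$ splits into $\alpha$ cliques, so $\beta=\alpha$. If a maximum independent set $I$ meets $S$, then Lemma IV.1(ii) applied to $g_I$ gives ratio $1/(\alpha+1)$, which is worst by (7). This case is in [4].

Otherwise $J$ is the unique maximum independent set. Every nonempty $A\subseteq S$ then has more than $|A|$ neighbors, since we could otherwise exchange them for $A$ in $J$. By a theorem of Lovász [14], a bipartite graph with this property contains a forest in which every vertex of $S$ has degree two.

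Take the forest to be spanning, root each tree in $J$, and order $J$ with ancestors first. The sets $D_j$ of children of the vertices $j\in J$ partition $S$. Each nonroot $j$ has a parent $s_j$, and every element of $S$ occurs once as a parent. For any profile $g$,

$$g(\mathcal N(j))\ge g(s_j)+g\Big(D_j\,\Big|\bigcup_{j'\text{ before }j}D_{j'}\Big),$$

where the first term is omitted at a root. Summing gives

$$\sum_{j\in J}g(\mathcal N(j))\ge g(S)+\sum_{s\in S}g(s).$$

All in-neighborhoods lie in $S$, so (5) holds with $f(x_S)$ in place of $f(x_V)$. Hence

$$\frac{f(OPT)}{f(x_V)}\le g(S)+\sum_{s\in S}g(s)+\sum_{j\in J}\big(1-g(\mathcal N(j))\big)\le|J|=\alpha.$$

Lemma IV.1(ii) applied to $g_J$ attains this bound. ■

### B. Size of the Exponent

**Theorem VI.2.** *For every $\eta\in(0,1)$ there is a proper class $\mathcal C_\eta$, closed under minors, such that every information graph satisfies*

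$$\gamma_{\mathcal C_\eta}(\mathcal G)\le\frac2\eta\,\gamma(\mathcal G)^{1-\eta}\le\frac2\eta\,(n+1)^\eta\,\gamma(\mathcal G).$$

Thus no choice of graphs makes the exponent in Theorem V.3 independent of the class. The proof averages subsampled copies of a function, a device used for another purpose by Filmus and Ward [15].

*Proof.* For a polymatroid $h$ on $E=\{1,2,3\}$, put

$$\Delta(h)=\sum_eh(e|E\setminus e)+\sum_{e<e'}\big(h(e)+h(e')-h(\{e,e'\})\big)\ge0.$$

Let $\mathcal C_\eta$ consist of the polymatroids all of whose minors on $E$ satisfy $\Delta(h)\ge\eta h(E)$. This class is proper, because $\Delta$ vanishes at the unit polymatroid $\min\{|S|,2\}/2$.

We claim that $f\in\mathcal C_\eta$ whenever

$$\sum_{x\in Y}f\big(x\,|\,Z\cup(Y\setminus x)\big)\ge\eta\,f(Y|Z)\quad\text{for all disjoint }Y,Z.\tag{10}$$

Consider a minor $h$ given by $Z,Y_1,Y_2,Y_3$. We may assume that $c=1$ and that $Y=Y_1\cup Y_2\cup Y_3$ avoids $Z$. Let $m_x$ be the summands in (10). On $Y$, the function $f(\cdot|Z)$ is a polymatroid plus the additive function with weights $m_x$. In the additive part, an element lying in exactly one $Y_e$ contributes $m_x$ to the first sum in $\Delta$. Any other element of $Y$ contributes at least $m_x$ to the second sum. So $\Delta(h)\ge\sum_xm_x\ge\eta h(E)$, as claimed.

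Now fix $\mathcal G$ and write $\beta=\beta(\mathcal G)$. Applying (8) with a one-agent graph $\mathcal H$ gives a maximizer $g$ of $\Phi$ with $g(i)=g(i|\mathcal N(i))$ for all $i$. In particular $\sum_ig(i)=\beta$. Let $R_q$ contain each agent independently with probability $q$, and define the polymatroid

$$g'(A)=\int_0^1\mathbb E\,g(A\cap R_q)\,q^{-1-\eta}\,dq.$$

For $i\notin A$ we have $g'(i|A)=\int_0^1\mathbb E\,g(i|A\cap R_q)\,q^{-\eta}dq$. Also $\mathbb E\,g(R_q)\le\min\{1,q\beta\}$. These two facts give

$$\Phi(g')\ge\frac{\beta}{1-\eta},\qquad g'(V)\le\frac{\beta^\eta}{\eta(1-\eta)}.\tag{11}$$

To verify (10) for $g'$, put $\psi(q)=\mathbb E\,g((Y\cup Z)\cap R_q)-\mathbb E\,g(Z\cap R_q)$. In its derivative, the terms for elements of $Z$ are nonpositive by submodularity. Hence

$$\psi'(q)\le\sum_{i\in Y}\mathbb E\,g\big(i\,|\,(Z\cup(Y\setminus i))\cap R_q\big).$$

Since $\psi(q)=O(q)$, integration by parts gives

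$$\sum_{i\in Y}g'\big(i\,|\,Z\cup(Y\setminus i)\big)\ge\int_0^1\psi'(q)\,q^{-\eta}dq=\psi(1)+\eta\,g'(Y|Z)\ge\eta\,g'(Y|Z).$$

Nonnegative additive functions also satisfy (10), and (10) is preserved by sums. So the objective (6) built from $g'/g'(V)$ lies in $\mathcal C_\eta$. By (11), its run has ratio at most $\beta^{\eta-1}/\eta$. Finally, (7) and $1\le\beta\le n$ give $1/\beta\le2\gamma(\mathcal G)$ and $\gamma(\mathcal G)\ge1/(n+1)$. ■

### C. Sensing Objectives

Let $\mathcal E$ be the class of limits of entropy functions $S\mapsto H(\xi_S)$ of finite-valued random variables. On each base set it is a convex cone containing the nonnegative additive functions.

It also contains every finite information gain $S\mapsto I(\Theta;\xi_S)$ of measurements that are conditionally independent given $\Theta$. For finite-valued measurements,

$$I(\Theta;\xi_S)=H(\xi_S)-\sum_{x\in S}H(\xi_x|\Theta),\qquad H(\xi_x|\Theta)\le H(\xi_x|\xi_{X\setminus x}).$$

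The claim then follows from the theorem of Matúš and Csirmaz [16] that $f(S)-\sum_{x\in S}f(x|X\setminus x)$ lies in $\mathcal E$ whenever $f$ does. Quantization extends it to real vector measurements. In particular, $\mathcal E$ contains the Gaussian objectives $\log\det(I+\sum_{x\in S}M_x)$ with $M_x\succeq0$.

**Corollary VI.3.** *The class $\mathcal E$ is proper. For every $k\ge1$ there is a graph on $n=33^k$ agents with $\gamma_{\mathcal E}(\mathcal G)\ge\frac12n^{0.006}\,\gamma(\mathcal G)$.*

*Proof.* The Zhang–Yeung inequality [17] states that the form

$$\begin{aligned}\ell(h)={}&h(1)+2h(3)+2h(4)+h(12)+4h(134)+h(234)\\&-3h(13)-3h(14)-3h(34)-h(23)-h(24)\end{aligned}$$

is nonpositive on entropy functions of four variables. By conditioning, averaging and taking limits, it is nonpositive on all minors of members of $\mathcal E$.

The Vámos polymatroid has value $1/2$ on singletons, $3/4$ on pairs other than $12$, and $1$ on all other nonempty sets. It has $\ell=1/4$, so $\mathcal E$ is proper.

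The graph $\mathcal G_\ell$ has 22 labeled agents and 11 monitors. Lemma IV.2 gives $\beta_{\mathcal E}(\mathcal G_\ell)\le11$ and $\beta(\mathcal G_\ell)\ge45/4$. On its $k$th lexicographic power, Lemma V.4 and (7) give $\gamma_{\mathcal E}/\gamma\ge\frac12(45/44)^k$. Finally, $\ln(45/44)/\ln33>0.006$. ■

### D. Typical Graphs

The graphs above were designed for the purpose. For coverage functions, a nearly linear gap holds on almost every graph. The construction is in the spirit of the matroids of Balcan and Harvey [18].

**Proposition VI.4.** *Include each edge $(i,j)$, $i<j$, independently with probability $1/2$, and put $k=\lceil2\log_2n\rceil$. With probability tending to one, $\gamma(\mathcal G)\le3k/n$, while every run with a coverage objective has ratio at least $1/(k+1)$.*

*Proof.* For $g(A)=\mathbf 1[A\cap T\neq\emptyset]$, the agents that contribute to $\Phi(g)$ form an independent set. So coverage runs have ratio at least $1/(1+\alpha)$. The probability that $\alpha>k$ is at most $\binom n{k+1}2^{-k(k+1)/2}$, which tends to zero.

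Put $K(J)=\bigcap_{j\in J}\mathcal N(j)$, with $K(\emptyset)=V$. Except with probability $\binom nk^22^{-k^2}\to0$, we have $|K(J)|<k$ whenever $|J|\ge k$. Assume this, and define

$$c(A,J)=3k-|J|+|A\setminus K(J)|,\qquad\rho(A)=\min\Big\{|A|,\ \min_{|J|<k}c(A,J)\Big\}.$$

If $k\le|J|\le2k$, then $c(A,J)\ge|A|$. Thus $\rho(A)\le c(A,J)$ for all $|J|\le2k$.

The function $\rho$ is normalized and monotone, and $\rho(V)\le3k$. It is submodular by the modularity of cardinality and the following two inequalities, which are checked element by element:

$$|A|+c(B,J)\ge|A\cap B|+c(A\cup B,J),$$

$$c(A,J)+c(B,J')\ge c(A\cup B,J\cap J')+c(A\cap B,J\cup J').$$

We claim that $\rho(i|A)\ge1$ for $A=\mathcal N(i)$. This is clear if $\rho(A\cup i)=|A|+1$. Otherwise $\rho(A\cup i)=c(A\cup i,J)$ for some $|J|<k$. If $i\notin K(J)$, then $c(A,J)$ is smaller by one. If $i\in K(J)$, then $i\notin J$, and $c(A,J\cup i)$ is smaller by one. Hence $\beta(\mathcal G)\ge n/(3k)$, and (7) completes the proof. ■

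### E. The Cost of Additional Information

In [5], a computation on four agents shows that one extra edge can lower $\gamma$ from $1/3$ to $1/4$. No example is worse.

**Proposition VI.5.** *If the information graph $\mathcal G'$ is obtained from $\mathcal G$ by adding any number of edges, then $\gamma(\mathcal G')\ge\frac34\gamma(\mathcal G)$. The constant is attained.*

*Proof.* Submodularity gives $\beta(\mathcal G')\le\beta(\mathcal G)$, so $1/\gamma(\mathcal G')\le1+1/\gamma(\mathcal G)$ by (7). This proves the bound when $\gamma(\mathcal G)\le1/3$.

Suppose that $\gamma(\mathcal G)>1/3$ and $\mathcal G'\neq\mathcal G$. Then $\alpha(\mathcal G)=2$. Let $i<j$ be any nonadjacent pair in $\mathcal G$. By Lemma IV.1(ii) applied to $g_{\{i,j\}}$, nobody observes $i$ or $j$. Hence $j=n$, since otherwise $\{i,j,n\}$ would be independent. The pair $i,i+1$ is nonadjacent too, so $i+1=n$. Thus $(n-1,n)$ is the only missing edge, $\mathcal G'$ is complete, and $\gamma(\mathcal G')\ge1/2\ge\gamma(\mathcal G)$.

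For equality, take four agents and the edges $(2,3)$ and $(2,4)$. The proof of Proposition VI.1 gives $\gamma=1/3$. After adding $(1,2)$, Lemma IV.1(ii) applied to $g_{\{1,3,4\}}$ gives a run with ratio $1/4$. ■

## VII. Conclusions

Once three rounds are allowed, the worst-case functions produced by the linear program of [5] can be forced to contain any rational polymatroid. On suitable graphs, every proper class of objectives has a polynomially better guarantee than the one that program certifies. The graphs of Theorem V.1 are large, and the exponent in Theorem V.3 is in general small, as Theorem VI.2 shows it must sometimes be. For coverage functions the gap can be nearly linear in the number of agents. We do not know whether the same is true for entropy and information gain.
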